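# HOW MANY HIDDEN NEGATIVE CURVES DOES PERFECT POSITIVE-UNLABELED CLASSIFICATION NEED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Terada, Ogasawara and Nakata showed that a discriminant direction for functional data can be learned from positive and unlabeled curves without knowing the class prior. We determine how close to one the prior may be if both class-conditional errors are to vanish. We consider two fixed Gaussian classes with a common covariance whose eigenvalues decay regularly, and a fixed labeling probability in $(0,1)$. The squared standardized mean differences are at least $aj^{-b}$, in the sense of asymptotic partial sums, and have bounded averages. Let $k_n$ be the expected number of negative curves among $n$.

For $b=1$ and $a\le1$, perfect classification over this model is possible if and only if $k_n/\sqrt n\to\infty$, and the direction of Terada et al. attains this limit. For $b=1$ and $a>1$, the threshold is $n^{\kappa+o(1)}$, where $\kappa<1/2$ solves $a\kappa=2(1-\kappa)^2$. For $1/2<b<1$, it is an explicit constant times $(\log n)^{b/(1-b)}$. For $b\le1/2$, no negative curve is needed. For every $b\in(1/2,1]$, however, statistical query algorithms with polynomially many queries require $k_n\ge n^{1/2-o(1)}$. Thus, for $1/2<b<1$, the sample requirement of the existing direction can be reduced to polylogarithmic size, but not by such algorithms.

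*Key words and phrases.* Functional data analysis, PU learning, perfect classification, sparse mixture, statistical queries.

## 1. Introduction.

Two populations of curves can be perfectly distinguishable even when their mean functions are close. Let $\nu_j$ be the difference between the class means of the $j$th standardized principal component score. For Gaussian classes with a common covariance, the classification error can be driven to zero exactly when $\sum_j\nu_j^2=\infty$ (Delaigle and Hall (2012)).

Terada, Ogasawara and Nakata (2020), henceforth TON, carried this phenomenon over to positive and unlabeled (PU) data. If $\pi$ is the probability of the positive class, the overall mean differs from the positive mean by $1-\pi$ times the difference of the class means. The scale of a discriminant function is irrelevant, so the factor $1-\pi$ never has to be estimated. TON work with a fixed prior, and suggest that their method keeps pace with supervised discriminant analysis once enough positive curves are labeled.

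The factor $1-\pi$ cancels from the signal, but it does not cancel from the sampling noise. This matters in novelty detection, where the labeled curves are the normal ones and a few anomalous curves are hidden among the rest (Blanchard, Lee and Scott (2010)). We therefore let $\pi=\pi_n$ and ask how large
$$k_n=n(1-\pi_n)$$
must be. If the negative curves were labeled, any $k_n\to\infty$ would suffice in our model. For PU data the answer depends strongly on the rate at which $\sum_j\nu_j^2$ diverges.

EXAMPLE 1. Let the positive curves be Brownian motions and the negative curves be Brownian motions with a common unknown drift. The table specializes our results to four signal profiles, each standing for the class defined in Section 2.1. In every row the two populations are mutually singular. The last column concerns statistical query (SQ) algorithms with polynomially many queries.

| Profile of $\nu_j^2$ | Threshold for $k_n$, all classifiers | Necessary for SQ algorithms |
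|---|---|---|
| $j^{-1}$ | $\sqrt n$ | $n^{1/2-o(1)}$ |
| $\frac83j^{-1}$ | $n^{1/3+o(1)}$ | $n^{1/2-o(1)}$ |
| $j^{-2/3}$ | $4\Gamma(1/2)^{-4}(\log n)^2$ | $n^{1/2-o(1)}$ |
| $j^{-1/2}$ | no negative curve needed | not considered |

In the first three rows, the direction of TON separates the classes when $k_n/\sqrt n\to\infty$ and fails to do so, for some drift, when $k_n=O(\sqrt n)$.

Rates for functional classification have been studied with labels from both classes and fixed class proportions (Wakayama and Imaizumi (2024), Wang et al. (2024)). Mathematically, our problem is closer to sparse mixture detection. Ingster (1997) and Donoho and Jin (2004) treat a univariate shift. Cai and Wu (2014) and Kotekal (2021) obtain boundaries for general signal distributions, from which the contaminating observations are drawn independently. Our thresholds come instead from the cost of learning one infinite-dimensional direction that all the contaminating curves share.

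The closest work we know is that of Laurent, Marteau and Maugis-Rabusseau (2018). For a contamination of weight $\varepsilon$ and an unknown shift $\mu\in\mathbb R^d$ of bounded norm, they obtain the detection rate $\varepsilon\|\mu\|\asymp d^{1/4}/\sqrt n$. They leave open the effect of the dimension in the sparse regime $\varepsilon\ll n^{-1/2}$. That regime is our main subject, for classification under the profiles above. Verzelen and Arias-Castro (2017) allow an unknown sparse direction, but keep the mixing weights away from zero.

Our computational barrier is analogous to the one that Feldman et al. (2017) proved for planted bicliques. Recent computational lower bounds concern clustering with many comparable groups (Carpentier and Verzelen (2026)) and learning concept classes from positive and imperfect unlabeled data (Diakonikolas et al. (2026)). To our knowledge, the thresholds in Theorem 4.1(i)–(iii) and the query bounds in Theorem 4.3 are new.

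Section 2 gives the model, Section 3 the classifiers and Section 4 the results. The proofs are in the appendices.

## 2. Preliminaries.

Let $(X_i,Y_i,R_i)$, $1\le i\le n$, be independent and identically distributed. The curve $X_i\in L^2(\mathcal I)$ and the labeling indicator $R_i$ are observed, and the class $Y_i\in\{-1,1\}$ is not. We assume
$$\mathbb P(Y_i=-1)=\varepsilon_n=k_n/n\le1/2,\qquad \mathbb P(R_i=1\mid X_i,Y_i)=\lambda\mathbb 1(Y_i=1),$$
where $\lambda\in(0,1)$ is fixed. The class distributions
$$\Pi_1=N(\mu_1,\mathcal C),\qquad \Pi_{-1}=N(\mu_1+\mu,\mathcal C)$$
do not depend on $n$. Write $\mathcal L$, $\mathcal U$ and $\mathcal N\subset\mathcal U$ for the index sets of the labeled, unlabeled and negative curves, and put $m=|\mathcal L|$. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

### 2.1. *Standardized scores and signal profiles.*

Let $(\theta_j,\phi_j)$ be the eigenpairs of $\mathcal C$. Define
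$$z_j(x)=\theta_j^{-1/2}\langle x-\mu_1,\phi_j\rangle,\qquad \nu_j=\theta_j^{-1/2}\langle\mu,\phi_j\rangle,\qquad \Delta_r^2=\sum_{j\le r}\nu_j^2 .$$
Then $z(X_i)=\nu\mathbb 1(Y_i=-1)+Z_i$, where the $Z_i$ are independent standard Gaussian sequences, independent of all the $(Y_i,R_i)$. The first $r$ coordinates of a sequence $y$ are denoted by $y_{\le r}$.

For $a>0$ and $0<b\le1$, put $s_j=aj^{-b}$ and $D_r=\sum_{j\le r}s_j$. Let $\mathcal P(a,b)$ be the set of pairs $(\Pi_1,\Pi_{-1})$ that satisfy the following conditions.

(A) $\mathcal C$ is strictly positive definite, and $j^\alpha\theta_j$ is nonincreasing for some $\alpha>1$.

(B) $\liminf_r\Delta_r^2/D_r\ge1$ and $\Delta_r^2=O(r)$.

Condition (A) holds for Brownian motion, for $\theta_j=j^{-\alpha}$ and for $\theta_j=e^{-j}$. Condition (B) implies $\Delta_r\to\infty$. Hence, for every fixed $\pi<1$, each pair in $\mathcal P(a,b)$ satisfies the no-ties condition (b) and the separation condition (c) of Theorem 4.1 of TON.

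### 2.2. *Perfect classification with a rare class.*

When $\varepsilon_n\to0$, always predicting $+1$ has vanishing overall error. We therefore control the two classes separately. For a possibly randomized classifier and an independent test curve $X_0$ of class $Y_0$, let
$$e_n^+=\mathbb P(\hat Y_0=-1\mid Y_0=1),\qquad e_n^-=\mathbb P(\hat Y_0=1\mid Y_0=-1).$$
Both probabilities include the randomness of the training data.

DEFINITION 1. A classifier is *perfect* on $\mathcal P(a,b)$ if $e_n^++e_n^-\to0$ for every pair in this class. The class is *unlearnable* if every classifier with $e_n^+\to0$ for all its pairs has $\limsup_ne_n^-=1$ for some pair.

Unlearnability is stronger than the absence of a perfect classifier. It says that, for one fixed pair of populations, almost all negative curves are missed along a subsequence.

## 3. PU classification with few negative curves.

### 3.1. *Estimated scores.*

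As in TON, we apply functional principal component analysis to the labeled curves. Let $\hat\mu_1$ be their mean, and let $(\hat\theta_j,\hat\phi_j)$ be the eigenpairs of their unbiased sample covariance $\hat{\mathcal C}$. Put $d=\lfloor n^{1/3}/\log^2n\rfloor$ and
$$\hat z(x)=\big(\hat\theta_j^{-1/2}\langle x-\hat\mu_1,\hat\phi_j\rangle\big)_{j\le d}.$$
Our rules do not depend on the signs of the $\hat\phi_j$, so in the analysis we take $\langle\hat\phi_j,\phi_j\rangle\ge0$. A rule predicts $+1$ whenever one of its ingredients is undefined.

PROPOSITION 3.1. *For every pair in $\mathcal P(a,b)$ and either value of $Y_0$,*
$$\max_{i\in\mathcal U\cup\{0\}}\|\hat z(X_i)-z(X_i)_{\le d}\|=O_P\big((\log n)^{-3/2}\big).$$

PROOF. See Appendix A. □

This also settles the supervised benchmark. Suppose that $\mathcal N$ were known and $k_n\to\infty$, and let $r=\min(|\mathcal N|,d)$. The average of $\hat z(X_i)_{\le r}$ over $\mathcal N$ is within $O_P(1)$ of $\nu_{\le r}$, whose norm diverges. Projecting on this average and cutting at its midpoint is therefore perfect.

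### 3.2. *Classification algorithms.*

Let $\bar X$ be the mean of all $n$ curves and let $v=\hat z(\bar X)$. The discriminant function of TON is
$$\hat\psi_r=\sum_{j\le r}\hat\theta_j^{-1}\langle\bar X-\hat\mu_1,\hat\phi_j\rangle\hat\phi_j,\qquad\text{so that}\qquad \langle x-\hat\mu_1,\hat\psi_r\rangle=\langle v_{\le r},\hat z(x)_{\le r}\rangle .$$
Since the classes are very unbalanced, we replace their clustering step by a threshold. Let $\hat r$ be the largest $r\le d$ with $m\|v_{\le r}\|^2\ge r^3$. The *mean rule* predicts $-1$ when
$$\langle x-\hat\mu_1,\hat\psi_{\hat r}\rangle>\|v_{\le\hat r}\|(\log\hat r)^{1/4}.$$

To work with fewer negative curves, we search for a subset of the unlabeled curves whose average is too large to be noise. Scanning over subsets is a standard device in submatrix detection (Butucea and Ingster (2013)). Here we also scan over decreasing weights on the scores, which is how the exact constant is reached.

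Let $K=\lceil\sqrt{\log n}\rceil$, and let $\mathcal W$ be the set of nonincreasing vectors in $\{0,1/K,\dots,1-1/K\}^d$. For $w\in\mathcal W$, put $\|y\|_w^2=\sum_{j\le d}w_jy_j^2$ and
$$\tau(l,w)^2=\frac1l\Big\{-\sum_{j\le d}\log(1-w_j)+2l\log\frac{en}l+2(K+2)\log n\Big\}.$$

**Algorithm 1** (scan rule)

1. For every nonempty $S\subset\mathcal U$, compute $\bar z_S=|S|^{-1}\sum_{i\in S}\hat z(X_i)$.
2. Maximize $\|\bar z_S\|_w-\tau(|S|,w)$ over $S$ and $w\in\mathcal W$. Call the maximum $\hat H$ and a maximizer $(\hat S,\hat w)$.
3. Set $\hat u_j=\hat w_j\bar z_{\hat S,j}/\|\bar z_{\hat S}\|_{\hat w}$ for $j\le d$.
4. Predict $-1$ for a curve $x$ when $\langle\hat u,\hat z(x)\rangle>\hat H/2$.

Neither rule uses $\pi_n$, $\lambda$, $a$ or $b$.

## 4. Theoretical properties.

For $1/2<b<1$, define
$$p=1/b,\qquad \gamma=a^p\,\Gamma(2-p)\Gamma(p-1),\qquad k_n^*=\Big(\frac{2\log n}\gamma\Big)^{1/(p-1)}. \tag{4.1}$$

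THEOREM 4.1. *In the model of Section 2, the mean rule is perfect on every $\mathcal P(a,b)$ if $k_n/\sqrt n\to\infty$. Moreover, the following statements hold.*

(i) *Let $b=1$ and $a\le1$. The class is unlearnable if $\liminf k_n/\sqrt n<\infty$. Thus a perfect classifier exists if and only if $k_n/\sqrt n\to\infty$.*

(ii) *Let $b=1$ and $a>1$, and let $\kappa\in(0,1/2)$ solve $a\kappa=2(1-\kappa)^2$. The class is unlearnable if $\liminf k_n/n^\kappa<\infty$. The scan rule is perfect if, for some $\delta>0$, $k_n\ge n^{\kappa+\delta}$ for all large $n$.*

(iii) *Let $1/2<b<1$. The class is unlearnable if $\liminf k_n/k_n^*<1$. The scan rule is perfect if $\liminf k_n/k_n^*>1$.*

(iv) *Let $b\le1/2$. There is a perfect classifier that uses only $(a,b)$ and the labeled curves, even if $k_n=0$.*

*The unlearnability statements remain true when $\pi_n$ and $\lambda$ are known and $\Pi_1$ is fixed and known, for any $\mathcal C$ satisfying* (A).

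PROOF. See Appendix B for the upper bounds and Appendix C for the lower bounds. □

Part (iv) is an application of the classical weighted chi-squared test (Ingster and Suslina (2003)) and is included to complete the picture.

The constant in (iii) has a simple interpretation. Under the prior $\nu_j\sim N(0,s_j)$, the Kullback–Leibler divergence between $l$ negative curves and $l$ positive curves is $J(l)/2$, where
$$J(l)=\sum_{j\ge1}f(ls_j),\qquad f(u)=u-\log(1+u). \tag{4.2}$$
This divergence grows like $\gamma l^p/2$. Locating $l$ curves among $n$ costs about $l\log n$, and the two quantities meet at $l=k_n^*$.

The next result shows that the direction $\hat\psi_r$ needs $k_n\gg\sqrt n$ in all of cases (i)–(iii). It is stated for the separability criterion of TON, which here equals $Q(\psi)=\langle\mu,\psi\rangle^2/(2\langle\mathcal C\psi,\psi\rangle)$, with $Q(0)=0$.

PROPOSITION 4.2. *Let $1/2<b\le1$ and $k_n=O(\sqrt n)$. Let $\hat\psi$ be any $L^2(\mathcal I)$-valued function of the labeled curves and $\bar X$, for example $\hat\psi_r$ with $r$ chosen from these statistics. Then $\liminf_n\mathbb E\,Q(\hat\psi)<\infty$ for some pair in $\mathcal P(a,b)$.*

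PROOF. See Appendix D. □

The scan rule avoids this limitation by exhaustive search. To see whether a cheaper method could do so, we use the statistical query model of Feldman et al. (2017). An algorithm adaptively submits measurable functions $g(X,R)$ with values in $[0,1]$. The oracle $\mathrm{VSTAT}(n)$ may answer with any number within
$$\max\Big\{1/n,\sqrt{\bar g(1-\bar g)/n}\Big\}$$
of $\bar g=\mathbb E\,g(X,R)$. This is the accuracy of an average of $n$ observations. The algorithm finally returns a classifier. Neither the queries nor the classifier need be efficiently computable.

THEOREM 4.3. *Let $1/2<b\le1$, and suppose that $k_n\le n^{1/2-\delta}$ for some $\delta>0$. The algorithm may know $a,b,\lambda,\pi_n$ and $\Pi_1$.*

(i) *There is $c>0$ with the following property. For any algorithm that makes at most*
$$\exp\{c(\log n)^{1/(1-b)}\}\quad(b<1),\qquad\text{or}\qquad\exp(n^c)\quad(b=1),$$
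*queries, there are valid $\mathrm{VSTAT}(n)$ answers under which $e_n^+\to0$ throughout $\mathcal P(a,b)$ forces $\limsup e_n^-=1$ for some pair.*

(ii) *If $b<1$ and $k_n\to\infty$, then $\exp\{C(\log n)^{1/(1-b)}\}$ queries suffice for perfect classification, whichever valid answers are given.*

PROOF. See Appendix D. □

For $1/2<b<1$ and $k_n\to\infty$, the logarithm of the query complexity is therefore of exact order $(\log n)^{1/(1-b)}$. Part (ii) is compatible with Theorem 4.1(iii), because one sample of size $n$ need not answer so many queries accurately at the same time.

## 5. Conclusion.

The direction of TON does not require the class prior to be known, but for $b>1/2$ it requires $1-\pi_n\gg n^{-1/2}$. When the separation grows only like $\log r$, no classifier improves on this. When it grows faster, an exhaustive search succeeds with far fewer negative curves, down to the thresholds in Theorem 4.1. For $b>1/2$, polynomially many statistical queries cannot improve the exponent $1/2$.

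Our upper bounds are asymptotic, hold pair by pair, and concern fully observed Gaussian curves with a common covariance. We have not studied their finite-sample behavior. Theorem 4.1 leaves open a window of relative size $n^{o(1)}$ in (ii) and the critical case $\liminf k_n/k_n^*=1$ in (iii). Theorem 4.3 needs no complexity conjecture, but it does not cover all polynomial-time algorithms.

## APPENDIX A: PROOF OF PROPOSITION 3.1

We use a weighted perturbation argument in the manner of Wahl (2019) and Jirak and Wahl (2023). Condition on the $(Y_i,R_i)$, and assume $m\ge\lambda n/4$, which holds with probability tending to one. For $j\le d$ and $h\ge1$, put
$$M_{jh}=(\theta_h/\hat\theta_j)^{1/2}\langle\hat\phi_j,\phi_h\rangle,\qquad B_{jh}=M_{jh}-\mathbb 1(j=h).$$
Writing $\bar Z_S$ for the average of the $Z_i$ over $S$, we have
$$\hat z(x)=M\{z(x)-\bar Z_{\mathcal L}\}. \tag{A.1}$$
We first show that
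$$\|B\|_{\rm HS}^2=O_P(\log^{-4}n),\qquad \|B\nu\|^2=O_P(\log^{-3}n). \tag{A.2}$$

*Step 1: size of the perturbation.* Fix $j\le d$. Put $g_j=\theta_j/(j+1)$ and $g_h=|\theta_h-\theta_j|$ for $h\ne j$. By (A), $h\theta_h$ is nonincreasing. Hence $g_h\ge g_j$ and
$$\frac{\theta_h}{g_h}\le\frac j{|j-h|}\quad(h\ne j),\qquad \frac{\theta_h}{g_h}\le2\Big(\frac jh\Big)^\alpha\quad(h\ge2j). \tag{A.3}$$
In particular, $\sum_h\theta_h/g_h\le Cj\log(j+1)$.

Let $\mathcal T\phi_h=g_h\phi_h$, $\mathcal E=\hat{\mathcal C}-\mathcal C$ and $\delta_j=\|\mathcal T^{-1/2}\mathcal E\mathcal T^{-1/2}\|_{\rm HS}$. Gaussianity gives $\mathbb E\langle\mathcal E\phi_h,\phi_{h'}\rangle^2\le2\theta_h\theta_{h'}/(m-1)$, and so
$$\mathbb E\delta_j^2\le Cd^2(\log n)^2/n. \tag{A.4}$$
Thus $\sum_{j\le d}\delta_j^2=O_P(\log^{-4}n)$. We may therefore work on the event that every $\delta_j\le1/4$.

*Step 2: eigenvalues and eigenfunctions.* We have $\mathcal C-\delta_j\mathcal T\preceq\hat{\mathcal C}\preceq\mathcal C+\delta_j\mathcal T$. Apply the min–max principle on the span of $\phi_1,\dots,\phi_j$ and on the closed span of $\phi_j,\phi_{j+1},\dots$. This yields $|\hat\theta_j-\theta_j|\le\delta_jg_j$. Consequently $|\hat\theta_j-\theta_h|\ge(1-\delta_j)g_h$ for $h\ne j$.

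Let $y^2=\sum_{h\ne j}g_h\langle\hat\phi_j,\phi_h\rangle^2$. The identity $(\hat\theta_j-\theta_h)\langle\hat\phi_j,\phi_h\rangle=\langle\mathcal E\hat\phi_j,\phi_h\rangle$ gives
$$(1-\delta_j)y\le\|\mathcal T^{-1/2}\mathcal E\hat\phi_j\|\le\delta_j\|\mathcal T^{1/2}\hat\phi_j\|\le\delta_j(\sqrt{g_j}+y).$$
Hence $y\le2\delta_j\sqrt{g_j}$. It follows that $1-\langle\hat\phi_j,\phi_j\rangle^2\le4\delta_j^2$ and $|B_{jj}|\le C\delta_j$. With $c_{jh}=\theta_h/\{(j+1)g_h\}\le1$, we obtain
$$\sum_h\frac{B_{jh}^2}{c_{jh}}=B_{jj}^2+\frac{\theta_jy^2}{\hat\theta_jg_j}\le C\delta_j^2 .$$
This proves the first bound in (A.2).

By Cauchy–Schwarz, $\|B\nu\|^2\le C\sum_{j\le d}\delta_j^2\sum_hc_{jh}\nu_h^2$. By (A.3),
$$\sum_{j\le d}\sum_hc_{jh}\nu_h^2\le C\Delta_{2d}^2\log n+2d^\alpha\sum_{h>2d}h^{-\alpha}\nu_h^2\le Cd\log n .$$
The last step uses $\Delta_r^2=O(r)$ on dyadic blocks, and $\alpha>1$. Together with (A.4), this proves the second bound in (A.2).

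*Step 3: the scores.* For $i\in\mathcal U\cup\{0\}$, the sequence $Z_i$ is independent of $B$. Gaussian concentration and a union bound give
$$\max_i\|BZ_i\|\le\|B\|_{\rm HS}(1+2\sqrt{\log n})$$
with probability at least $1-(n+1)n^{-2}$. The Gaussian sample mean $\bar Z_{\mathcal L}$ is independent of $\hat{\mathcal C}$, so $\|M\bar Z_{\mathcal L}\|^2=O_P(d/n)$. The proposition now follows from (A.1) and (A.2). □

## APPENDIX B: UPPER BOUNDS IN THEOREM 4.1

By (B), for every $\eta>0$ there is $C_\eta$ with $\Delta_r^2\ge(1-\eta)D_r-C_\eta$ for all $r$. Summation by parts then gives, for every nonincreasing, nonnegative, finitely supported sequence $w$,
$$\sum_jw_j\nu_j^2\ge(1-\eta)\sum_jw_js_j-C_\eta w_1. \tag{B.1}$$
Also, if $\hat u\in\mathbb R^d$ depends only on the training data and $\|\hat u\|\le1$, Proposition 3.1 gives
$$\langle\hat u,\hat z(X_0)\rangle=\mathbb 1(Y_0=-1)\langle\hat u,\nu_{\le d}\rangle+O_P(1). \tag{B.2}$$

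### B.1. *The mean rule.*

By (A.1),
$$v=\frac{|\mathcal N|}nM\nu+\xi,\qquad \xi=M(\bar Z_{\{1,\dots,n\}}-\bar Z_{\mathcal L}).$$
Given the $(Y_i,R_i)$, the sequence in parentheses is independent of $M$ and has independent $N(0,1/m-1/n)$ coordinates. By (A.2), all rows of $M$ have norm at most $2$ with probability tending to one. Hence
$$\max_{r\le d}\frac{m\|\xi_{\le r}\|^2}{r^2}\le\sum_{j\le d}\frac{m\xi_j^2}{j^2}=O_P(1).$$

Suppose that $k_n/\sqrt n\to\infty$. Then $\sqrt m|\mathcal N|/n\to\infty$ in probability, so $m\|v_{\le r}\|^2\to\infty$ in probability for each fixed $r$ with $\Delta_r>0$. Thus $\hat r\to\infty$ in probability, and the definition of $\hat r$ gives
$$\|\xi_{\le\hat r}\|/\|v_{\le\hat r}\|=O_P(\hat r^{-1/2}).$$
The angle between $v_{\le\hat r}$ and $(M\nu)_{\le\hat r}$ therefore tends to zero.

Let $\hat u$ be $v_{\le\hat r}/\|v_{\le\hat r}\|$, padded with zeros. By (A.2), $\langle\hat u,\nu_{\le d}\rangle=(1-o_P(1))\Delta_{\hat r}$. Since $\Delta_r\ge c\sqrt{\log r}$ for large $r$, (B.2) shows that the threshold $(\log\hat r)^{1/4}$ makes both errors vanish.

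### B.2. *The scan rule: a sufficient condition.*

For fixed $S$ with $|S|=l$,
$$\mathbb E\exp\big(l\|\bar Z_S\|_w^2/2\big)=\prod_j(1-w_j)^{-1/2}.$$
Markov's inequality gives $\mathbb P\{\|\bar Z_S\|_w>\tau(l,w)\}\le(en/l)^{-l}n^{-K-2}$. There are at most $(en/l)^l$ sets of size $l$, and $|\mathcal W|\le(d+1)^{K-1}\le n^K$. Hence, with probability at least $1-1/n$, we have $\|\bar Z_S\|_w\le\tau(|S|,w)$ for all $S$ and $w$.

Intersect this event with the event that the error in Proposition 3.1 is at most $1$. Note that $\|\hat u\|\le1$ and $\langle\hat u,y\rangle\le\|y\|_{\hat w}$ for all $y\in\mathbb R^d$. Therefore
$$\|\bar z_{\hat S}\|_{\hat w}=\langle\hat u,\bar z_{\hat S}\rangle\le\frac{|\hat S\cap\mathcal N|}{|\hat S|}\langle\hat u,\nu_{\le d}\rangle+\tau(|\hat S|,\hat w)+1.$$
If $\hat H>1$, it follows that $\langle\hat u,\nu_{\le d}\rangle\ge\hat H-1$. By (B.2), the rule is perfect as soon as $\hat H\to\infty$ in probability. It therefore suffices to find $S\subset\mathcal N$ and $w\in\mathcal W$ such that
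$$\|\nu+\bar Z_S\|_w-\tau(|S|,w)\to\infty\quad\text{in probability}. \tag{B.3}$$

### B.3. *Case* (ii).

Put $t=\kappa/(1-\kappa)\in(0,1)$, so that $a=2/\{t(1+t)\}$. Let $x=t/(1+2t)$. Then $x<\min(\kappa,1/3)$, and
$$\big(ax,\ 2(\kappa-x),\ 2(1-x)\big)=\frac2{(1+t)(1+2t)}\big(1,\ t^2,\ (1+t)^2\big).$$
Consequently
$$\sqrt{ax}+\sqrt{2(\kappa-x)}=\sqrt{2(1-x)}. \tag{B.4}$$

Take $l=\lceil n^x\rceil$, which is at most $d$ for large $n$, and $w_j=(1-1/K)\mathbb 1(j\le l)$. Then $\tau(l,w)^2=\{2(1-x)+o(1)\}\log n$.

Let $u=\nu_{\le l}/\Delta_l$ and $h^2=\{2(\kappa-x)+\delta\}\log n$. The number of $i\in\mathcal N$ with $\langle u,(Z_i)_{\le l}\rangle\ge h$ is binomial, with mean at least $n^{x+\delta/2-o(1)}$. With probability tending to one, we can thus choose a set $S$ of $l$ such indices. For this set,
$$\|\nu+\bar Z_S\|_w\ge\sqrt{1-1/K}\,(\Delta_l+h)\ge\big\{\sqrt{ax}+\sqrt{2(\kappa-x)+\delta}-o(1)\big\}\sqrt{\log n}.$$
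Now (B.4) implies (B.3).

### B.4. *Case* (iii).

For $f$ in (4.2), Fubini's theorem and the beta integral give
$$\int_0^\infty f(ay^{-b})\,dy=a^p\int_0^\infty\frac{u^{1-p}}{1+u}\,du=\gamma. \tag{B.5}$$
Choose $\delta>0$ with $k_n\ge(1+2\delta)k_n^*$ for large $n$, and let $l=\lceil(1+\delta)k_n^*\rceil$. Then $\gamma l^p\sim2(1+\delta)^{p-1}l\log n$. With probability tending to one, $|\mathcal N|\ge l$. Let $S$ consist of the first $l$ elements of $\mathcal N$.

Put $u_j=ls_j=a(j/l^p)^{-b}$ and $r=\lfloor y_0l^p\rfloor$, where $y_0$ is a constant. By monotonicity of the integrand,
$$l^{-p}\sum_{j\le r}f(u_j)\to\int_0^{y_0}f(ay^{-b})\,dy.$$
By (B.5), we can fix $y_0$ so large that, for large $n$,
$$\sum_{j\le r}f(u_j)\ge(2+c)\,l\log n. \tag{B.6}$$
Let $V=\sum_{j\le r}u_j$. Then $V\asymp r\asymp l\log n$, and $r\le d$ for large $n$.

For $j\le r$, let $w_j$ be $u_j/(1+u_j)$ rounded down to a multiple of $1/K$. For $j>r$, let $w_j=0$. Then $w\in\mathcal W$ and $-\log(1-w_j)\le\log(1+u_j)$. Since $K=o(l)$, (B.6) gives
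$$l\,\tau(l,w)^2\le V-\sum_{j\le r}f(u_j)+(2+o(1))\,l\log n\le(1-c')V$$
for some $c'>0$ and all large $n$.

On the other hand, given the classes, $l\|\nu+\bar Z_S\|_w^2$ has mean $E=\sum_jw_j(1+l\nu_j^2)$ and variance at most $4E$. By (B.1),
$$E\ge(1-\eta)\{V-(r+V)/K\}-C_\eta l .$$
As $\eta$ is arbitrary and $l=o(V)$, Chebyshev's inequality gives $l\|\nu+\bar Z_S\|_w^2\ge(1-o_P(1))V$. Since $V/l\to\infty$, (B.3) follows.

### B.5. *Case* (iv).

Let $r=\lfloor\log n\rfloor$ and $\sigma^2=\sum_{j\le r}s_j^2$, which diverges. Predict $-1$ when
$$\sum_{j\le r}s_j\{\hat z_j(x)^2-1\}>\sigma^2/2.$$
We have $\|z(X_0)_{\le r}\|=O_P(\sqrt{\log n})$. By Proposition 3.1, replacing $\hat z$ by $z$ therefore changes the statistic by $o_P(1)$.

After this replacement, the statistic has mean $0$ and variance $2\sigma^2$ under $\Pi_1$. Under $\Pi_{-1}$, its mean is $E=\sum_{j\le r}s_j\nu_j^2$, which is at least $(1-o(1))\sigma^2$ by (B.1), and its variance is at most $2\sigma^2+4aE$. Chebyshev's inequality completes the proof. □

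## APPENDIX C: LOWER BOUNDS IN THEOREM 4.1

Fix $\mu_1$ and $\mathcal C$, and identify a curve with its score sequence. Write $N_\nu$ for the law of $\nu+Z_1$, so that $\Pi_1=N_0$. Each lower bound only needs to be proved along a subsequence, which we suppress from the notation.

Let $G$ be a prior under which the $\nu_j$ are independent and are either $N(0,\tilde s_j)$ or uniform on $\{\pm\sqrt{\tilde s_j}\}$. We always have $\tilde s_j\le s_j$ and $b>1/2$, so $\sum_j\tilde s_j^2<\infty$. The function $\mu=\sum_j\sqrt{\theta_j}\nu_j\phi_j$ belongs to $L^2(\mathcal I)$ almost surely.

Let $T$ be a set of $l\ge1$ indices. Put $\zeta_j=l^{-1/2}\sum_{i\in T}z_j(X_i)$ and $u_j=l\tilde s_j$. Under $\int N_\nu^{\otimes T}dG$ the coordinates $j$ are independent. The $j$th has likelihood ratio
$$\ell_j=(1+u_j)^{-1/2}\exp\Big\{\frac{u_j\zeta_j^2}{2(1+u_j)}\Big\}\qquad\text{or}\qquad\ell_j=e^{-u_j/2}\cosh(\sqrt{u_j}\,\zeta_j) \tag{C.1}$$
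for the Gaussian prior and the sign prior, respectively. The null second moments are $(1-u_j^2)^{-1/2}$, when $u_j<1$, and $\cosh u_j$. Both are $1+O(u_j^2)$.

Kakutani's (1948) theorem states that products of pairwise equivalent measures are equivalent if the squared Hellinger distances of the factors are summable. The density is then the almost surely convergent product of the factor densities. Hence $\int N_\nu^{\otimes T}dG$ has density $L_T=\prod_j\ell_j$ with respect to $N_0^{\otimes T}$. Put $L_\varnothing=1$.

For a fixed $t\in(0,1]$, let $F_l(\nu)$ be the expectation of $L_T^t$ under $N_\nu^{\otimes T}$. By Fatou's lemma, for $G$-almost every $\nu$,
$$F_l(\nu)\le\liminf_r\prod_{j\le r}\mathbb E_\nu\ell_j^t. \tag{C.2}$$

### C.1. *A criterion for unlearnability.*

It is not enough to show that the negative training curves are undetectable. A negative test curve shares $\nu$ with them and might reveal them. The following lemma treats the training and test curves together. Its fractional moment step is an idea of Gallager (1965).

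Let $\tilde\varepsilon_n=\mathbb P(Y_i=-1\mid R_i=0)\le\varepsilon_n/(1-\lambda)$, and put
$$x_n=n\varepsilon_n\tilde\varepsilon_n^{\,t}\le Ck_n^{1+t}n^{-t}.$$

LEMMA C.1. *Suppose that* (B) *holds $G$-almost surely. Let $l_n$ satisfy $\mathbb P(|\mathcal N|\le l_n)\to1$. If*
$$\limsup_n\sum_{l=0}^{l_n}\frac{x_n^l}{l!}F_{l+1}(\nu)<\infty\qquad\text{for }G\text{-almost every }\nu, \tag{C.3}$$
*then $\mathcal P(a,b)$ is unlearnable.*

PROOF. Let $P^+$ and $P^-$ be the laws of the experiment with $\nu\sim G$ and with $Y_0=1$ and $Y_0=-1$, respectively. As reference law for the observations, let the $R_i$ have their true distribution and, independently, let all $n+1$ curves be independent with law $N_0$. The two densities are
$$L^+=\sum_{T\subset\mathcal U}\omega(T)L_T,\qquad L^-=\sum_{T\subset\mathcal U}\omega(T)L_{T\cup\{0\}},$$
where $\omega(T)=\tilde\varepsilon_n^{|T|}(1-\tilde\varepsilon_n)^{|\mathcal U\setminus T|}$.

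We first show that $L^-$ is tight under $P^-$. Condition on $\nu$, $\mathcal U$, $\mathcal N$ and the curves indexed by $\mathcal N\cup\{0\}$. The remaining curves are independent with law $N_0$. Integrating them out replaces $L_{T\cup\{0\}}$ by its marginal density $L_{(T\cap\mathcal N)\cup\{0\}}$. The conditional mean of $L^-$ is therefore at most
$$\Lambda=\sum_{T\subset\mathcal N}\tilde\varepsilon_n^{|T|}L_{T\cup\{0\}}.$$
The function $y\mapsto y^t$ is subadditive, and $\mathbb P(T\subset\mathcal N)=\varepsilon_n^{|T|}$. Hence
$$\mathbb E^-\big[\Lambda^t\mathbb 1(|\mathcal N|\le l_n)\mid\nu\big]\le\sum_{l=0}^{l_n}\binom nl\varepsilon_n^l\tilde\varepsilon_n^{\,tl}F_{l+1}(\nu).$$
Let $A(\nu)$ denote the upper limit in (C.3). Markov's inequality and the reverse Fatou lemma give
$$\limsup_nP^-(\Lambda>y)\le\int\min\{1,y^{-t}A(\nu)\}\,dG .$$
The right side tends to zero as $y\to\infty$. Thus $\Lambda$ is tight, and so is $L^-$ by the conditional Markov inequality.

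The variable $L^+$ depends only on the training data, whose law is the same under $P^+$ and $P^-$. Hence $P^-(L^+\le\eta)=P^+(L^+\le\eta)\le\eta$. For all $y,\eta>0$ and every classifier, it follows that
$$P^-(\hat Y_0=-1)\le P^-(L^->y)+\eta+\frac y\eta P^+(\hat Y_0=-1).$$
If $e_n^+\to0$ for $G$-almost every $\nu$, the last probability tends to zero. Letting $n\to\infty$, then $y\to\infty$ and $\eta\to0$, we obtain $\int(1-e_n^-)\,dG\to0$. By Fatou's lemma, $\limsup e_n^-=1$ for $G$-almost every $\nu$. □

### C.2. *Cases* (i) *and* (ii).

In case (i), let $\kappa=1/2$. In both cases put $t=\kappa/(1-\kappa)$. Then $t\le1$ and $at(1+t)/2\le1$. The assumption $k_n=O(n^\kappa)$ makes $x_n$ bounded.

Use the sign prior with
$$\tilde s_j=\frac aj\Big(1-\frac1{\log(j+2)}\Big).$$
Then $\Delta_r^2=a\{\log r-\log\log(r+2)\}+O(1)$, so (B) holds.

By symmetry, $\mathbb E_\nu\ell_j^t=\mathbb E_0\ell_j^{1+t}$. The ratio $\ell_j$ is the average of the two variables $\exp(\pm\sqrt{u_j}\zeta_j-u_j/2)$. Convexity of $y^{1+t}$ and concavity of $y^t$ give, respectively,
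$$\mathbb E_\nu\ell_j^t\le e^{t(1+t)u_j/2},\qquad \mathbb E_\nu\ell_j^t\le(\cosh u_j)^t\le e^{u_j^2/2}.$$
Use the first bound for $j\le l$ and the second for $j>l$. By (C.2),
$$\log F_l(\nu)\le\frac{t(1+t)}2\,l\Delta_l^2+\frac{a^2l}2\le l\{\log l-\log\log(l+2)+C\}.$$
Consequently
$$\frac{F_{l+1}(\nu)}{l!}\le(l+1)\Big(\frac C{\log(l+3)}\Big)^{l+1}.$$
The power series in (C.3) thus has infinite radius of convergence, and Lemma C.1 applies with $l_n=n$.

### C.3. *Case* (iii).

Use the Gaussian prior with $\tilde s_j=s_j$. Since $\sum_js_j^2<\infty$, the series $\sum_j(\nu_j^2-s_j)$ converges almost surely. Hence $\beta(\nu)=\sup_r|\Delta_r^2-D_r|$ is almost surely finite, and (B) holds.

Let $t\le1/2$ and $w_j=u_j/(1+u_j)$. Given $\nu$, we have $\zeta_j\sim N(\sqrt l\nu_j,1)$. Therefore
$$\begin{aligned}2\log\mathbb E_\nu\ell_j^t&=-t\log(1+u_j)-\log(1-tw_j)+\frac{tw_jl\nu_j^2}{1-tw_j}\\&\le t\{w_j-\log(1+u_j)\}+t^2w_j^2+t(1+2t)w_jl\nu_j^2 .\end{aligned}$$
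Summation by parts gives $\sum_{j\le r}w_jl\nu_j^2\le\sum_{j\le r}w_ju_j+l\beta(\nu)$. Moreover,
$$w_j+w_ju_j=u_j,\qquad w_j^2\le w_ju_j\le2f(u_j).$$
By (C.2), it follows that
$$\log F_l(\nu)\le\tfrac12t(1+6t)J(l)+tl\beta(\nu).$$
Since $f$ is increasing, (B.5) gives $J(l)\le\int_0^\infty f(aly^{-b})\,dy=\gamma l^p$. By (4.1), we conclude that
$$\log F_l(\nu)\le t(1+6t)\,l\,(l/k_n^*)^{p-1}\log n+tl\beta(\nu). \tag{C.4}$$

Choose $\delta\in(0,1/2)$ such that $k_n\le(1-2\delta)k_n^*$ along the subsequence. Put $l_n=\lfloor(1-\delta)k_n^*\rfloor$. Chebyshev's inequality gives $\mathbb P(|\mathcal N|\le l_n)\to1$. Treating $l\le\sqrt{k_n^*}$ and $l>\sqrt{k_n^*}$ separately, we find
$$\max_{1\le l\le l_n}\frac{l+1}l\Big(\frac{l+1}{k_n^*}\Big)^{p-1}\le(1-\delta)^{p-1}+o(1).$$
Now fix $t$ small and $\rho$ such that $(1+6t)(1-\delta)^{p-1}<\rho<1$. By (C.4), for large $n$ and $1\le l\le l_n$,
$$x_n^lF_{l+1}(\nu)\le\big\{C(k_n^*)^{1+t}e^{2t\beta(\nu)}n^{-t(1-\rho)}\big\}^l .$$
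The expression in braces tends to zero, because $k_n^*$ is a power of $\log n$. The term $l=0$ in (C.3) is $F_1(\nu)$, which is finite and does not depend on $n$. Lemma C.1 completes the proof. □

## APPENDIX D: PROOFS OF PROPOSITION 4.2 AND THEOREM 4.3

### D.1. *Proof of Proposition 4.2.*

Use the Gaussian prior with variances $s_j$, and reveal all the classes $Y_i$. The labeled curves carry no information on $\nu$. Given them, $\bar X$ is equivalent to one observation $\sqrt h\,\nu+Z$, where $h=|\mathcal N|^2/|\mathcal U|$ and $Z$ is a standard Gaussian sequence. We set $h=0$ if $\mathcal U$ is empty. Note that $\mathbb Eh\le1+n\tilde\varepsilon_n^2=O(1)$.

Under the posterior, the $\nu_j$ are independent with variances at most $a$. The posterior mean $\bar\nu$ satisfies
$$\mathbb E\big[\|\bar\nu\|^2\mid h\big]=\sum_j\frac{hs_j^2}{1+hs_j}\le h\sum_js_j^2 .$$
For $\hat\psi\ne0$, we have $2Q(\hat\psi)=(\sum_ju_j\nu_j)^2$, where $u$ is the unit vector proportional to $(\sqrt{\theta_j}\langle\hat\psi,\phi_j\rangle)_j$. The posterior mean of this square is at most $\|\bar\nu\|^2+a$. Hence $\int\mathbb E\,Q(\hat\psi)\,dG$ is bounded in $n$. Fatou's lemma gives the assertion for $G$-almost every $\nu$. □

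### D.2. *Proof of Theorem 4.3*(i).

We follow the average-correlation method of Feldman et al. (2017). Each $N_\nu$ is singular with respect to $N_0$, so we apply the method to mixtures over sets of $\nu$.

Let $G$ be the sign prior with $\tilde s_j=s_j$. For a set $A$ with $G(A)>0$, let $N_A=G(A)^{-1}\int_AN_\nu\,dG$. Restricted to the first $r$ coordinates, its likelihood ratio with respect to $N_0$ has second moment
$$\mathbb E\Big[\exp\sum_{j\le r}\nu_j\nu_j'\ \Big|\ \nu\in A,\ \nu'\in A\Big],$$
where $\nu$ and $\nu'$ are independent draws from $G$. Apply Hölder's inequality in $\nu'$ for each fixed $\nu$. For every $q\ge1$, the second moment is at most
$$\Big\{G(A)^{-1}\prod_{j\ge1}\cosh(qs_j)\Big\}^{1/q}<\infty. \tag{D.1}$$
The likelihood ratios thus form an $L^2$-bounded martingale. Hence $N_A\ll N_0$, and $\chi^2(N_A\|N_0)$ is bounded by (D.1).

Fix a query $g$, and let $\bar g_\nu$ be its mean when the shift is $\nu$. Replacing $g$ by $1-g$ if necessary, assume $\bar g_0\le1/2$. With $g^\circ=g(\cdot,0)$,
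$$\bar g_\nu-\bar g_0=\varepsilon_n(N_\nu g^\circ-N_0g^\circ),\qquad \operatorname{Var}_{N_0}(g^\circ)\le N_0g^\circ\le\frac{\bar g_0}{1-\lambda}.$$

We claim that $\bar g_0$ is a valid answer under $\nu$ whenever $y=|\bar g_\nu-\bar g_0|\le\frac14\sqrt{\bar g_0/n}$. This is clear if $y\le1/n$. Otherwise $y^2\le\bar g_0/(16n)\le\bar g_0y/16$, so $y\le\bar g_0/16$. Then $\bar g_\nu(1-\bar g_\nu)\ge\bar g_0/16$, which proves the claim.

Let $A$ be the set of $\nu$ with $\bar g_\nu-\bar g_0>\frac14\sqrt{\bar g_0/n}$, or the corresponding set for the opposite sign. If $G(A)>0$, averaging over $A$ and applying Cauchy–Schwarz gives
$$\chi^2(N_A\|N_0)\ge\frac{1-\lambda}{16n\varepsilon_n^2}\ge n^\delta$$
for large $n$. By (D.1),
$$\log G(A)\le\sum_j\log\cosh(qs_j)-q\delta\log n. \tag{D.2}$$

We now use $\log\cosh y\le\min(y,y^2)$ for $y\ge0$.

- If $b<1$, split the sum at $j=q^p$ to bound it by $Cq^p$. Taking $q^{p-1}=\delta\log n/(2C)$ bounds (D.2) by $-c_1(\log n)^{1/(1-b)}$ for some $c_1>0$.
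- If $b=1$, split the sum at $j=q$ to bound it by $aq\log q+Cq$. Taking $q=n^{\delta/(2a)}$ bounds (D.2) by $-n^{\delta/(2a)}$ for large $n$.

Let the oracle answer $\bar g_0$ whenever this is valid, and $\bar g_\nu$ otherwise. Fix the random bits of the algorithm and consider its run when every answer is $\bar g_0$. The queries of this run do not depend on $\nu$. Neither does the set $E_n$ of curves that its output classifies as negative. If $c$ is small enough, a union bound shows that the actual run coincides with this one outside a set of $\nu$ of $G$-measure $o(1)$, uniformly in the random bits.

Suppose that $e_n^+\to0$ for $G$-almost every $\nu$. Then $\mathbb E\,N_0(E_n)\to0$. Since $\int N_\nu\,dG\ll N_0$, also $\mathbb E\int N_\nu(E_n)\,dG\to0$. Hence $\int(1-e_n^-)\,dG\to0$, and Fatou's lemma finishes the proof. □

### D.3. *Proof of Theorem 4.3*(ii).

Let $r$ be the least integer with $D_r\ge65\log n$. Then $r=O((\log n)^{1/(1-b)})$, and $\Delta_r\ge8\sqrt{\log n}$ for large $n$. Take a $1/2$-net of the unit sphere of $\mathbb R^r$ with at most $5^r$ points. For each point $u$, query
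$$g_u(x)=\mathbb 1\{\langle u,z(x)_{\le r}\rangle>2\sqrt{\log n}\}.$$
We have $\Pi_1g_u\le n^{-2}$ for all $u$. Some point of the net satisfies $\langle u,\nu_{\le r}\rangle\ge7\sqrt{\log n}$, and for this point $\Pi_{-1}g_u\to1$.

Since $n\varepsilon_n\to\infty$, every valid answer equals $\varepsilon_n\{\Pi_{-1}g_u+o(1)\}$, uniformly in $u$. The point $\hat u$ with the largest answer therefore satisfies $\Pi_{-1}g_{\hat u}\to1$. Predicting $-1$ when $g_{\hat u}(x)=1$ is perfect. □
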